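\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\setlist[enumerate]{leftmargin=*,itemsep=4pt,topsep=6pt}

\title{A Forbidden-Configuration Characterization of\\ Consistent Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
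\begin{abstract}
What must a hypothesis class contain if no learner predicts each of its
members with finitely many mistakes? We answer this question for arbitrary
binary classes. In ZFC, a learner exists exactly when a tree formed from
pairwise conflicting countable samples is a countable union of antichains.
Under Martin's Maximum, one kind of configuration accounts for every
failure: stationarily many pairwise conflicting samples along a growing
sequence of countable input sets. This is the obstruction proposed by
\citet{lu2024}, with the input set allowed to grow. Some additional axiom
is needed. In the constructible universe, no set of forbidden configurations
characterizes consistency. Moreover, the assertion that failure on $\aleph_2$
inputs always has a witness of size $\aleph_1$ is equiconsistent with a
weakly compact cardinal. Thus, relative to a supercompact cardinal, the
existence of a Littlestone-type characterization of consistent inductive
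inference is independent of ZFC.
\end{abstract}

\section{Introduction}
An argument for inductive skepticism exhibits a configuration of possible
laws on which every method of prediction goes wrong. Formal learning theory
turns such arguments into theorems and seeks their converses: when the
configuration is absent, some method should succeed. We look for the
complete list of these configurations in sequential prediction. An unknown
member of a hypothesis class labels an arbitrary infinite stream of inputs.
The class is called \emph{consistent} if one learner errs only finitely
often on every such stream.

For two stronger notions of success, the list is known. Mistakes can be
bounded uniformly unless the class has Littlestone trees of every finite
depth \citep{littlestone1988}. If the realizing hypothesis may change from
one prefix to the next, the only obstruction to finitely many mistakes is an
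infinite Littlestone tree \citep{bousquet2021}. For a fixed target,
\citet[Section~5]{lu2024} proved that a binary tree of inputs with
uncountably many realizable branches prevents consistency, and conjectured
that nothing else does. \citet{lu2026} subsequently characterized
consistency by the existence of a suitable linear order on finite samples.
That order certifies success. It leaves open what an inconsistent class
has to contain.

Our main results describe the obstructions, with no assumption on
cardinality or measurability. Consider sequences of countable samples
whose input sets grow continuously and whose labels conflict pairwise. We
prove in ZFC that a class is consistent if and only if the tree of these
sequences is a countable union of antichains (Theorem~\ref{thm:tree}).
Under Martin's Maximum, the tree can be replaced by a single sequence of
length $\omega_1$ with stationarily many conflicting samples
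(Theorem~\ref{thm:stationary}). Lu's obstruction is the case in which the
input sets are all equal. We then show that any characterization by
configurations of bounded size requires the consistency of large cardinals
(Theorem~\ref{thm:size} and Corollary~\ref{cor:independence}).

The two characterizations rest on different learners. In the first, the
learner consults one antichain until it makes a mistake and then moves to
the next. Infinitely many mistakes against one target would produce a node
lying in none of the antichains. In the second, the learner attaches
countably many candidate predictors to the inputs it has seen. If this
cannot succeed, many countable samples are left unexplained by their
candidates, and a forcing argument makes stationarily many of them conflict.

The closest earlier results concern linear orders. \citet{ishiu2009}
characterized countable unions of scattered orders through countable
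elementary submodels, and used the forcing axiom $\mathrm{PFA}^+$ to find
obstructions of size $\aleph_1$. We adapt their notion of capturing to
arbitrary classes; their setting turns out to be that of thresholds.
Section~\ref{sec:discussion} explains this connection. It also shows, in
ZFC, that ordinal descent and countable unions, the standard ways to
construct consistent learners, do not reach every consistent class.

\section{Setup and characterization}\label{sec:setup}
Our base theory is ZFC, and further axioms are named wherever they are used.
Set-theoretic terminology follows \citet{jech2003}. Fix a set $X$ of inputs
and a class $H\subseteq2^X$, where $2=\{0,1\}$. Functions are identified
with their graphs, and countable sets may be finite. An \emph{example} is a
member of $X\times2$, and a \emph{history} is a finite sequence of examples.
Limit ordinals are nonzero.

\paragraph{Consistency.}
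A learner assigns to each history $\tau$ a predictor $f_\tau\in2^X$. Given a
target $h\in H$ and inputs $(x_n)_{n<\omega}$, put
$\tau_n=((x_i,h(x_i)))_{i<n}$. Round $n$ is a \emph{mistake} if
$f_{\tau_n}(x_n)\ne h(x_n)$. As in \citet{lu2024,lu2026}, the class $H$ is
\emph{consistent} if some learner makes finitely many mistakes for each
choice of target and inputs. Learners are arbitrary functions.

\paragraph{Forbidden configurations.}
The \emph{size} of $H$ is $\max(|X|,|H|)$. A \emph{restriction} of $H$ is a
class
\[
 G\res Y=\{h\res Y:h\in G\}\subseteq2^Y,
 \qquad G\subseteq H,\quad Y\subseteq X.
\]
Restrictions inherit consistency. A set $\mathcal B$ of classes is a
\emph{basis of obstructions} if, for every class $H$, inconsistency of $H$
is equivalent to $H$ having a restriction that belongs to $\mathcal B$ up to
renaming inputs. This is the weak sense in which we ask for a
Littlestone-type characterization. For their respective problems, the
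theorems of \citet{littlestone1988} and \citet{bousquet2021} give bases
whose members have countable size.

\paragraph{Conflict chains.}
A \emph{countable trace} is a function $h\res a$, where $h\in H$ and
$a\subseteq X$ is countable. Two traces \emph{conflict} if they give
different labels to some common input. A sequence of sets $(a_\alpha)$ is
\emph{continuous} if $a_\alpha\subseteq a_\beta$ for $\alpha<\beta$, and
$a_\delta=\bigcup_{\alpha<\delta}a_\alpha$ at every limit index $\delta$.

A \emph{conflict chain} is a sequence $(s_\alpha)_{\alpha\le\nu}$, with
$\nu<\omega_1$, of pairwise conflicting countable traces whose domains form
a continuous sequence. Note that it has a last term. The conflict chains,
ordered by end-extension, form the \emph{conflict tree} $T_H$. Here a tree
is a partial order in which the predecessors of each element are
well-ordered. A tree is \emph{special} if it is a countable union of
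antichains.

\paragraph{Stationary conflicts.}
A subset of $\omega_1$ is \emph{stationary} if it meets every closed
unbounded (club) set. A \emph{stationary conflict} in $H$ consists of a
continuous sequence $(a_\alpha)_{\alpha<\omega_1}$ of countable subsets of
$X$, a stationary set $S\subseteq\omega_1$, and hypotheses
$(h_\alpha)_{\alpha\in S}$ in $H$ such that
\begin{equation}\label{eq:conflict}
 h_\alpha\res a_\alpha\ne h_\beta\res a_\alpha
 \qquad(\alpha<\beta\text{ in }S).
\end{equation}
A stationary conflict with all $a_\alpha$ equal exists precisely when
$H\res a$ is uncountable for some countable $a$. This is equivalent to
Lu's obstruction, since a binary tree contains countably many inputs and
the members of $a$ can be queried one per level.

\paragraph{Additional axioms.}
\emph{Martin's Maximum} ($\MM$) states that, for every forcing preserving
stationary subsets of $\omega_1$, any $\aleph_1$ dense sets are met by one
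filter. \emph{Rado's Conjecture} ($\RC$) states that every nonspecial tree
has a nonspecial subset of size $\aleph_1$. Each is consistent relative to
a supercompact cardinal \citep{fms1988,todorcevic1983}.

Let $\lambda$ be regular and uncountable. A sequence of club sets
$C_\alpha\subseteq\alpha$, indexed by the limit ordinals $\alpha<\lambda$,
is \emph{coherent} if $C_\alpha\cap\gamma=C_\gamma$ whenever $\gamma<\alpha$
is a limit point of $C_\alpha$. A \emph{thread} is a club
$C\subseteq\lambda$ with $C\cap\gamma=C_\gamma$ at each of its limit points
$\gamma<\lambda$. The principle $\square(\lambda)$ asserts that some
coherent sequence has no thread. It holds unless $\lambda$ is weakly
compact in the constructible universe $L$ \citep{todorcevic1987}.

\subsection{Characterization of consistency}
The first characterization needs no additional axiom.

\begin{theorem}[Conflict-tree characterization]\label{thm:tree}
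A class $H$ is consistent if and only if $T_H$ is special.
\end{theorem}

The second reduces the whole tree to one configuration of size $\aleph_1$,
however large the class may be.

\begin{theorem}[Stationary-conflict characterization]\label{thm:stationary}
Assume $\MM$. A class $H$ is consistent if and only if it has no stationary
conflict. The forward implication holds in ZFC.
\end{theorem}

The next result concerns the size of obstructions of any kind.

\begin{theorem}[Size of obstructions]\label{thm:size}\leavevmode
\begin{enumerate}
\item Under either $\MM$ or $\RC$, every inconsistent class has an
inconsistent restriction of size $\aleph_1$.
\item If $\square(\lambda)$ holds, there is an inconsistent class of size
$\lambda$ such that every restriction with fewer than $\lambda$ inputs, or
fewer than $\lambda$ hypotheses, is consistent.
\item The following statement is equiconsistent with the existence of a
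weakly compact cardinal: every inconsistent class on $\aleph_2$ inputs has
an inconsistent restriction of size $\aleph_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Independence]\label{cor:independence}
Under $\MM$ or $\RC$ there is a basis of obstructions. If there is a basis,
then every sufficiently large regular cardinal is weakly compact in $L$;
in particular, there is no basis if $V=L$. Assuming the consistency of a
supercompact cardinal, both the existence of a basis and the equivalence in
Theorem~\ref{thm:stationary} are independent of ZFC.
\end{corollary}

\section{Proof of the characterization}\label{sec:proof}
Sections~\ref{sec:learner} and~\ref{sec:converse} prove
Theorem~\ref{thm:tree} and the forward implication of
Theorem~\ref{thm:stationary}. Section~\ref{sec:mm} proves the reverse
implication, and Section~\ref{sec:size} treats the size of obstructions.

\subsection{A special tree implies consistency}\label{sec:learner}
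Suppose $T_H=\bigcup_{n<\omega}K_n$, where each $K_n$ is an antichain. Our
construction is modeled on the diagonal proof of Kurepa's theorem that the
tree of well-ordered sets of rationals is nonspecial
\citep[see][]{todorcevic1984}. Here the learner's mistakes carry out the
diagonalization.

The learner keeps a state $(n,t,p)$. The integer $n$ counts its mistakes,
$p$ is the set of examples on which they occurred, and $t$ is either empty
or a conflict chain. Initially $n=0$, and $t$ and $p$ are empty. In state
$(n,t,p)$, say that a chain $t'$ \emph{supports} the label $b$ at the input
$x$ if
\begin{enumerate}
\item $t'\in K_n$ and $t'$ properly extends $t$; and
\item every term of $t'$ beyond $t$ contains $p\cup\{(x,b)\}$.
\end{enumerate}
For each state, input and supported label, fix one supporting chain in
advance.

On input $x$, the learner predicts the least supported label, or $0$ if
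neither is supported. A correct prediction leaves the state unchanged.
After a mistake on the example $(x,y)$, the new state is
\[
 (n+1,\ t',\ p\cup\{(x,y)\}),
\]
where $t'$ is the fixed chain supporting the prediction, and $t'=t$ if
neither label was supported. Any term added in this step contains
$(x,1-y)$. By induction, therefore, $p$ always conflicts with every term
of $t$.

Suppose that the learner makes infinitely many mistakes against some
$h\in H$. Let $(n,t_n,p_n)$ be its state after $n$ mistakes, and let $e_n$
be the example on which it errs next. Put $u=\bigcup_nt_n$. Let $a$ be the
union of the sets $\dom p_n$ and the domains of the terms of $u$. This set
is countable. Append $h\res a$ to $u$, and call the result $t^*$.

We check that $t^*$ is a conflict chain. Each term of $u$ conflicts with
some $p_n\subseteq h\res a$, so the terms of $t^*$ conflict pairwise. Their
domains increase. Continuity can fail only at the last index, and only if
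$u$ has limit length. In that case $t_{n+1}\ne t_n$ for infinitely many
$n$, and for each such $n$ the new terms contain $p_n$. Thus $a$ is the
union of the earlier domains, as required.

It follows that $t^*\in K_n$ for some $n$. In state $(n,t_n,p_n)$, neither
label was supported at the input of $e_n$. Otherwise $t_{n+1}$ would be a
member of the antichain $K_n$ and a proper initial segment of $t^*$. Hence
$t_{n+1}=t_n$. Every term of $t^*$ beyond $t_n$ was therefore added at a
later mistake or is $h\res a$. In both cases it contains
$p_{n+1}=p_n\cup\{e_n\}$. But then $t^*$ supports the true label of $e_n$
in state $(n,t_n,p_n)$, a contradiction. So $H$ is consistent.

\subsection{Consistency implies a special tree}\label{sec:converse}
Fix a consistent learner $\tau\mapsto f_\tau$. We use it only through the
locking-sequence argument of \citet{blum1975}, a form of which also appears
in \citet[Section~4.2]{lu2026}.

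\begin{lemma}[Locking]\label{lem:locking}
For every $h\in H$ and $Y\subseteq X$, there is a history $\tau$ with
entries in $h\res Y$ such that $h\res Y\subseteq f_\tau$.
\end{lemma}
\begin{proof}
Otherwise each such history can be extended by an example of $h\res Y$
that its predictor misclassifies. Iterating from the empty history gives an
infinite sequence labeled by $h$ in which every round is a mistake.
\end{proof}

Choose such a \emph{locking history} $\tau(s)$ for each countable trace
$s$. Traces with the same locking history are contained in one predictor,
so they do not conflict.

\paragraph{Excluding stationary conflicts.}
Suppose \eqref{eq:conflict} holds. For each limit $\alpha\in S$, continuity
places the finitely many inputs of $\tau(h_\alpha\res a_\alpha)$ in some
$a_\mu$ with $\mu<\alpha$. By Fodor's lemma, one $\mu$ serves uncountably
many $\alpha$. There are only countably many histories over $a_\mu$, so two
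of these traces share a locking history. This contradicts
\eqref{eq:conflict} and proves the forward implication of
Theorem~\ref{thm:stationary}.

\paragraph{Constructing the antichains.}
For the tree we follow the proof of the pressing-down lemma of
\citet{todorcevic1981}. For each countable $a\subseteq X$, fix an injection
$\iota_a$ from the histories over $a$ into the positive integers. To a
conflict chain $t=(s_\alpha)_{\alpha\le\nu}$ with $\nu>0$, assign a proper
initial segment $t^-=(s_\alpha)_{\alpha\le\mu}$ and an integer $n(t)$ as
follows.
\begin{enumerate}
\item If $\nu$ is a successor, let $\mu$ be its predecessor and put $n(t)=0$.
\item If $\nu$ is a limit, let $\mu<\nu$ be least such that $\dom s_\mu$
contains the inputs of $\tau(s_\nu)$, and put
$n(t)=\iota_{\dom s_\mu}(\tau(s_\nu))$.
\end{enumerate}
For comparable chains $t,v$, we have
\begin{equation}\label{eq:parent}
 t^-=v^-\text{ and }n(t)=n(v)\quad\Longrightarrow\quad t=v.
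\end{equation}
If the common integer is $0$, the chains have the same length. If it is
positive, their last terms have the same locking history and do not
conflict. Neither chain can then properly extend the other.

Color each chain by a finite sequence of integers. A chain with one term
receives the empty sequence. The color of any other chain $t$ is the color
of $t^-$ followed by $n(t)$. We show by induction on the length of the
color that comparable chains $t,v$ of the same color are equal. This is
clear for the empty color. Otherwise $t^-$ and $v^-$ have the same color,
and they are comparable because both are initial segments of the longer
chain. So $t^-=v^-$, and \eqref{eq:parent} gives $t=v$. The countably many
color classes are therefore antichains. This proves
Theorem~\ref{thm:tree}.\qed

\subsection{Inconsistency implies a stationary conflict}\label{sec:mm}
We first find, in ZFC, many countable traces that have no explanation among
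the predictors attached to their inputs. We then use $\MM$ to arrange these
traces along one continuous sequence and make them conflict.

\paragraph{Capturing.}
Fix a regular cardinal $\theta\ge\aleph_2$ so large that $2^X$ belongs to
the set $U$ of sets hereditarily of cardinality less than $\theta$. By a
\emph{model} we mean a countable elementary substructure $N$ of $(U,\in)$
with $X\in N$. A family of countable subsets of $U$ is \emph{club} if it is
cofinal under inclusion and closed under increasing countable unions. It
is \emph{stationary} if it meets every club. The models form a club.

Adapting the terminology of \citet{ishiu2009}, say that $N$ \emph{captures}
$h$ if some $f\in N\cap2^X$ agrees with $h$ on $N\cap X$. Put
\[
 \Gamma=\{N:N\text{ is a model that fails to capture some }h\in H\}.
\]

\begin{lemma}[Capturing]\label{lem:capture}
If $\Gamma$ is nonstationary, then $H$ is consistent.
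\end{lemma}
\begin{proof}
Let $\mathcal C$ be a club of models disjoint from $\Gamma$. By recursion
on $|u|$, choose $N_u\in\mathcal C$ for each finite $u\subseteq X$, so that
$u\subseteq N_u$ and $N_v\subseteq N_u$ for $v\subseteq u$. Enumerate the
nonempty set $N_u\cap2^X$ as $(g_{u,j})_{j<\omega}$. Fix an ordering of
$\omega\times\omega$ of type $\omega$.

Write $u_k=\{x_i:i<k\}$. At round $n$, take the first pair $(k,j)$ such that
$k\le n$ and $g_{u_k,j}$ agrees with the history, and predict with that
function. Predict $0$ if there is no such pair.

For any input sequence, $N=\bigcup_kN_{u_k}$ belongs to $\mathcal C$ and
contains every $x_i$. Since $N$ captures the target, some $g_{u_k,j}$ is
correct on the entire sequence. From round $k$ onward, each mistake
permanently eliminates one of the finitely many pairs preceding $(k,j)$.
\end{proof}

\paragraph{Three facts about forcing.}
For a family $Z$ of models and $B\subseteq\omega_1$, write
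$Z(B)=\{N\in Z:N\cap\omega_1\in B\}$. Call $Z$ \emph{projective stationary}
if $Z(B)$ is stationary for every stationary $B$. Let $\PP_Z$ consist of
the continuous sequences $(N_\alpha)_{\alpha\le\nu}$ of members of $Z$
with $\nu<\omega_1$ and $N_\alpha\in N_\beta$ for $\alpha<\beta$. A
condition is strengthened by end-extension. We use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item Under $\MM$, a family of stationary subsets of $\omega_1$ with
pairwise nonstationary intersections has size at most $\aleph_1$
\citep{fms1988}.
\item If $Z$ is projective stationary, then $\PP_Z$ preserves stationary
subsets of $\omega_1$. For each $\alpha<\omega_1$ and $z\in U$, the
conditions with $\nu\ge\alpha$ and $z\in N_\nu$ are dense \citep{feng1998}.
\item If a tree has no uncountable linearly ordered subset, then the finite
partial maps from the tree to $\omega$ that give distinct comparable nodes
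different values form a ccc forcing \citep{bmr1970}.
\end{enumerate}

Now assume $\MM$ and let $H$ be inconsistent. If $H\res a$ is uncountable
for some countable $a$, we already have a stationary conflict. We may thus
assume that
\begin{equation}\label{eq:thin}
 H\res a\text{ is countable for every countable }a\subseteq X.
\end{equation}
By Lemma~\ref{lem:capture}, $\Gamma$ is stationary.

\paragraph{Choosing the forcing.}
Call a stationary $B\subseteq\omega_1$ \emph{negligible} if $\Gamma(B)$ is
nonstationary. Take a maximal family of negligible sets with pairwise
nonstationary intersections. By (F1), it can be listed as
$(B_i)_{i<\omega_1}$, padded with empty sets if necessary. Let
\[
 R=\{\delta<\omega_1:\delta\notin B_i\text{ for all }i<\delta\}.
\]
Choose clubs $\mathcal C_i$ disjoint from $\Gamma(B_i)$. The models $N$
that belong to $\mathcal C_i$ for every $i\in N\cap\omega_1$ form a club,
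and every member of $\Gamma$ in this club lies in $\Gamma(R)$. Hence
$\Gamma(R)$ is stationary, and so is $R$. Since $R\cap B_i$ is countable
for each $i$, maximality implies that $R$ has no negligible subset.
Consequently
\[
 Z=\{N:N\text{ is a model, and }N\in\Gamma\text{ or }N\cap\omega_1\notin R\}
\]
is projective stationary: for stationary $B$, apply the preceding sentence
to $B\cap R$ if it is stationary, and use $B\setminus R$ otherwise. Put
$\PP=\PP_Z$.

The next lemma adapts Silver's argument that countably closed forcing adds
no branch to an $\omega_1$-tree. The forcing $\PP$ need not be countably
closed, but it has all the lower bounds the argument needs.

\begin{lemma}[No new predictors]\label{lem:new}
Suppose $f:X\to2$ lies in a generic extension by $\PP$, and
$f\res a\in H\res a$ for every set $a\subseteq X$ that is countable in the
ground model. Then $f$ lies in the ground model.
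\end{lemma}
\begin{proof}
Suppose that $p$ forces $\dot f$ to be a counterexample. Every extension of
$p$ leaves some value of $\dot f$ undecided, since otherwise it would force
$\dot f$ to equal a ground-model function.

Because $Z$ is stationary, there is a countable elementary substructure $M$
of a sufficiently large initial part of the universe such that
$U,X,\PP,p,\dot f\in M$ and $M\cap U\in Z$. List the dense open subsets of
$\PP$ belonging to $M$ as $(D_n)_{n<\omega}$. By elementarity, we can
recursively choose conditions $p_w\in M$ and inputs $x_w\in M\cap X$, for
finite binary words $w$, with $p_\varnothing=p$ and
\[
 p_{wb}\le p_w,\qquad p_{wb}\in D_{|w|},\qquad
 p_{wb}\Vdash\dot f(x_w)=b\qquad(b\in2).
\]

Fix $z\in2^\omega$. Every model occurring in some $p_{z\res n}$ is both a
member and a subset of $M\cap U$. Conversely, by the density assertion in
(F2), every member of $M\cap U$ belongs to one of these models. Thus
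$\bigcup_np_{z\res n}$ has limit length, and its terms have union $M\cap U$.
Appending $M\cap U$ gives a condition $q_z$ below all $p_{z\res n}$.

Let $a=M\cap X$. For each $x\in a$, the conditions deciding $\dot f(x)$
form one of the sets $D_n$. Hence $q_z$ forces $\dot f\res a$ to equal a
particular $s_z\in H\res a$. If $z\ne z'$ and $w$ is their longest common
prefix, then $s_z(x_w)\ne s_{z'}(x_w)$. So $H\res a$ is uncountable,
contrary to \eqref{eq:thin}.
\end{proof}

\paragraph{The tree of uncaptured traces.}
In the ground model, choose for each $N\in\Gamma$ an uncaptured hypothesis
$h_N$, and put $s_N=h_N\res(N\cap X)$. Forcing with $\PP$ preserves
$\omega_1$ and adds a continuous sequence $(N_\alpha)_{\alpha<\omega_1}$
whose union is the ground-model set $U$. On
$I=\{\alpha:N_\alpha\in\Gamma\}$, define
\begin{equation}\label{eq:order}
 \alpha\triangleleft\beta\quad\Longleftrightarrow\quad
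 \alpha<\beta\text{ and }s_{N_\alpha}\subseteq s_{N_\beta}.
\end{equation}
This is a tree, because two restrictions of one function to nested domains
are themselves nested.

The tree has no uncountable linearly ordered subset $J$. For such a set,
$f=\bigcup_{\alpha\in J}s_{N_\alpha}$ would be a function on all of $X$.
Each countable $a\subseteq X$ is contained in some $N_\alpha$ with
$\alpha\in J$, so $f\res a\in H\res a$. By Lemma~\ref{lem:new}, $f$ lies in
the ground model, and hence in $U$. It follows that $f\in N_\alpha$ for
some $\alpha\in J$. As $s_{N_\alpha}\subseteq f$, the model $N_\alpha$
captures $h_{N_\alpha}$, contrary to the choice of that hypothesis.

\paragraph{Applying the axiom.}
Let $\dot{\mathbb S}$ name the forcing in (F3) for $(I,\triangleleft)$. It
is forced to be ccc, so $\PP*\dot{\mathbb S}$ preserves stationary subsets
of $\omega_1$. For $\alpha<\omega_1$, consider the conditions $(p,\dot q)$
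such that $p$ has a term with index $\alpha$ and, if this term lies in
$\Gamma$, $p$ forces $\dot q(\alpha)=n$ for some integer $n$. These form a
dense set: first lengthen $p$, then extend $\dot q$ using an unused value
if necessary, and finally decide that value.

By $\MM$, some filter meets all these sets. It yields, in the ground model,
a continuous sequence $(N_\alpha)_{\alpha<\omega_1}$ in $Z$ with
$N_\alpha\in N_{\alpha+1}$, and a map $c$ from
$I=\{\alpha:N_\alpha\in\Gamma\}$ to $\omega$. The relation
\eqref{eq:order} between two indices depends only on the corresponding
models, and a single condition in the filter determines both models and
both values of $c$. Thus $\alpha\triangleleft\beta$ implies
$c(\alpha)\ne c(\beta)$.

The map $\alpha\mapsto N_\alpha\cap\omega_1$ is strictly increasing and
continuous, so its fixed points form a club. Each fixed point in $R$
belongs to $I$, by the definition of $Z$. Hence $I$ is stationary, and $c$
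is constant on a stationary $S\subseteq I$. For $\alpha<\beta$ in $S$, we
have $s_{N_\alpha}\not\subseteq s_{N_\beta}$. This is \eqref{eq:conflict}
with $a_\alpha=N_\alpha\cap X$ and $h_\alpha=h_{N_\alpha}$, and it proves
Theorem~\ref{thm:stationary}.\qed

\subsection{The size of obstructions}\label{sec:size}
We prove the three parts of Theorem~\ref{thm:size} in order.

\paragraph{Small obstructions.}
Let $H$ be inconsistent. Under $\MM$, restrict $H$ to the inputs and
hypotheses of a stationary conflict. Under $\RC$, Theorem~\ref{thm:tree}
gives a nonspecial $T'\subseteq T_H$ of size $\aleph_1$. Its chains involve
at most $\aleph_1$ traces. Let $Y$ be the union of their domains, and let
$G$ contain one hypothesis realizing each. Then
$T'\subseteq T_{G\res Y}$, so $G\res Y$ is inconsistent by
Theorem~\ref{thm:tree}. Both restrictions have size at most $\aleph_1$.
Equality holds because a class with countably many hypotheses can be
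learned by enumeration.

\paragraph{Large obstructions.}
Let $(C_\alpha)$ witness $\square(\lambda)$. Take $X=\lambda$ and
\[
 H=\{\ind_{C_\alpha}:\alpha<\lambda\text{ is a limit}\}.
\]
Suppose $H$ has a consistent learner. For each limit $\alpha$, apply
Lemma~\ref{lem:locking} to $\ind_{C_\alpha}$ with $Y=\alpha$. The inputs of
the resulting history are bounded below $\alpha$. Fodor's lemma makes the
bound constant on a stationary set, and fewer than $\lambda$ histories obey
that bound. So one history $\tau$ serves unboundedly many $\alpha$. For
these $\alpha$, the set $C=f_\tau^{-1}(1)$ satisfies
$C\cap\alpha=C_\alpha$. Therefore $C$ is club, and by coherence it is a
thread. This contradiction shows that $H$ is inconsistent.

Every restriction with fewer than $\lambda$ inputs or hypotheses is, for
some $\beta<\lambda$, a restriction of
\[
 H^\beta=\{\ind_{C_\alpha\cap\beta}:\alpha<\lambda\text{ is a limit}\}.
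\]
The models containing $\beta$ and the sequence $(C_\alpha)$ form a club.
By Lemma~\ref{lem:capture}, it suffices to show that each such model $N$
captures every member of $H^\beta$. Given $\alpha$, put
$D=C_\alpha\cap\beta\cap N$. We need a set $F\subseteq\lambda$ in $N$ with
$F\cap N=D$.

If $D$ is finite, take $F=D$. Otherwise let $\gamma\le\min(\alpha,\beta)$
be the largest limit point of $D$. Then $D\setminus\gamma$ is finite, and
coherence gives $D\cap\gamma=C_\gamma\cap N$. Let $\gamma^*$ be the least
ordinal in $N$ that is at least $\gamma$; thus $\gamma^*\le\beta$. We claim
that
\[
 C_{\gamma^*}\cap N=C_\gamma\cap N.
\]
We may assume $\gamma^*>\gamma$. The ordinal $\gamma^*$ is a limit, since
otherwise its predecessor would contradict minimality. For each
$\xi\in D\cap\gamma$, elementarity gives a member of $C_{\gamma^*}\cap N$
above $\xi$. That member lies below $\gamma$, because $N$ misses
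$[\gamma,\gamma^*)$. Hence $\gamma$ is a limit point of $C_{\gamma^*}$, so
$C_{\gamma^*}\cap\gamma=C_\gamma$, and the claim follows. The set
$F=C_{\gamma^*}\cup(D\setminus\gamma)$ belongs to $N$ and satisfies
$F\cap N=D$.

\paragraph{Exact strength at $\aleph_2$.}
By the preceding construction, the statement in part~3 implies the failure
of $\square(\aleph_2)$. It therefore implies that $\aleph_2$ is weakly
compact in $L$.

Conversely, let $\kappa$ be weakly compact and let $g$ be generic for the
L\'evy collapse $\Col(\omega_1,{<}\kappa)$. In $V[g]$ we have
$\kappa=\aleph_2=\kappa^{\aleph_0}$, so a class on $\kappa$ inputs has at
most $\kappa$ conflict chains. By the argument given for $\RC$, it suffices
to find a nonspecial subset of size $\aleph_1$ in every nonspecial tree
$(\kappa,\triangleleft)$.

This is the usual reflection argument. Choose a nice name for
$\triangleleft$ and a condition $p\in g$ forcing it to be a nonspecial tree
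order. That name, and all nice names for maps $\kappa\to\omega$, are subsets
of $V_\kappa$. The assertion about $p$ is therefore $\Pi^1_1$ over
$V_\kappa$, and it reflects to stationarily many inaccessible
$\mu<\kappa$. By the $\kappa$-chain condition, we can choose such a $\mu$
with $p\in V_\mu$ for which the name restricted to $\mu\times\mu$ is a
$\Col(\omega_1,{<}\mu)$-name. Then $(\mu,\triangleleft)$ is nonspecial in
$V[g\cap V_\mu]$. The rest of the collapse is countably closed, and
countably closed forcing keeps a nonspecial tree nonspecial
\citep[Lemma~12]{todorcevic1983}. Since $|\mu|=\aleph_1$ in $V[g]$, this
proves Theorem~\ref{thm:size}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:independence}]
Under $\MM$ or $\RC$, the inconsistent classes whose domains are subsets of
$\omega_1$ form a basis. Now let $\mathcal B$ be any basis. Its members are
inconsistent, since each is a restriction of itself. If a regular
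uncountable $\lambda$ exceeds all their sizes, part~2 of
Theorem~\ref{thm:size} shows that $\square(\lambda)$ fails. So $\lambda$ is
weakly compact in $L$. Under $V=L$ this is impossible for a successor
cardinal. Finally, the equivalence in Theorem~\ref{thm:stationary} itself
yields a basis, so it also fails under $V=L$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
Both features of a stationary conflict are needed. The index set cannot be
merely uncountable. The singleton indicators on $\omega_1$ are learnable
with one mistake, yet $a_\alpha=\alpha$ and
$h_{\alpha+1}=\ind_{\{\alpha\}}$ satisfy \eqref{eq:conflict} on the
successor ordinals. The input sets must also be allowed to grow. Choosing
each $C_\alpha$ of order type $\omega$ witnesses $\square(\aleph_1)$ in ZFC.
The resulting class is inconsistent by Section~\ref{sec:size}. It
satisfies \eqref{eq:thin}, because $C_\alpha\cap\beta$ is finite for
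$\beta<\alpha$, so it avoids Lu's original obstruction.

The characterizations also apply to a much weaker goal. Suppose a
randomized learner makes $o(n)$ expected mistakes in $n$ rounds, for every
fixed target and input sequence. Its more probable label cannot be wrong
in every round of such a sequence. This is all that
Lemma~\ref{lem:locking} requires, so $T_H$ is special and $H$ is consistent.
The same configurations thus obstruct a vanishing error rate and a finite
number of errors.

\paragraph{Example: a Suslin tree.}
The equivalence in Theorem~\ref{thm:stationary} can already fail on
$\aleph_1$ inputs. Let $X$ be a Suslin tree, that is, a tree of height
$\omega_1$ with no uncountable branch or antichain. Such trees exist in
$L$. Write $X_{<\alpha}$ for the countable set of nodes below level
$\alpha$. Let $h_v$ indicate the predecessors of $v$, and put
$H=\{h_v:v\in X\}$.

Suppose $H$ were consistent. For each limit $\alpha$, choose $v_\alpha$ on
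level $\alpha$ and a locking history for $h_{v_\alpha}\res X_{<\alpha}$. By
Fodor's lemma, uncountably many of these histories equal one $\tau$. Then
$f_\tau^{-1}(1)$ is an uncountable branch, which is impossible.

Nevertheless, $H$ has no stationary conflict. The hypotheses
$h_{v_\alpha}$ in such a conflict would have distinct parameters
$v_\alpha$. After removing a nonstationary set of indices, Fodor's lemma
gives $v_\alpha\notin X_{<\alpha}$, and continuity gives
$a_\alpha\subseteq X_{<\alpha}$. Two remaining indices $\alpha<\beta$ have
comparable parameters. These have the same predecessors below level
$\alpha$, contrary to \eqref{eq:conflict}. The tree in
Theorem~\ref{thm:tree} detects this failure although no single stationary
conflict does.

\subsection{Connections to learning theory}
\paragraph{Descent and countable unions.}
The learners of \citet{littlestone1988} and \citet{bousquet2021} ensure that
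each mistake leaves a simpler subclass. \citet{lu2024} combines countably
many learners. Allow both operations, repeated transfinitely: let
$\mathcal R$ be the least family of subsets of $2^X$ that contains
$\varnothing$, is closed under countable unions, and contains $G$ whenever
some $f\in2^X$ satisfies
\begin{equation}\label{eq:descent}
 \{h\in G:h(x)\ne f(x)\}\in\mathcal R\qquad\text{for every }x\in X.
\end{equation}
Every member of $\mathcal R$ is consistent. For \eqref{eq:descent}, predict
with $f$ until the first mistake and then learn the remaining subclass.
For a countable union, follow the learner whose index plus number of past
mistakes is least.

Moreover, $\mathcal R$ contains every class with no infinite Littlestone
tree, meaning no complete infinite binary tree of inputs all of whose
finite paths are realizable. Indeed, if $G\notin\mathcal R$, then some input
splits $G$ into two parts outside $\mathcal R$, since otherwise we could
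define $f$ as in \eqref{eq:descent}. Repeating the split produces such a
tree. One might therefore hope to characterize consistency by the ordinal
stage at which a class enters $\mathcal R$. This fails in ZFC.

\begin{proposition}[Consistency without a descent rank]\label{prop:rank}
There is a consistent class with $\aleph_1$ hypotheses that does not belong
to $\mathcal R$.
\end{proposition}
\begin{proof}
We use the standard construction showing that the ideal of countable
subsets of $\omega_1$ is not precipitous \citep[see][Chapter~22]{jech2003}.
For $\xi\in B\subseteq\omega_1$, let $\pi_B(\xi)$ be the order type of
$B\cap\xi$. Build a tree of height $\omega$ with root $\omega_1$ as
follows. Among the uncountable $B'\subseteq B$ satisfying
$\pi_{B'}<\pi_B$ throughout $B'$, take a maximal family with pairwise
countable intersections, and make its members the children of $B$. For any
uncountable $C\subseteq B$, the set of $\xi\in C$ at which $\pi_C$ is a
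successor is an eligible $B'$. By maximality, $C$ meets some child of $B$
in an uncountable set.

Let $X$ be the set of nodes, put $h_\xi(B)=\ind\{\xi\in B\}$, and let
$H=\{h_\xi:\xi<\omega_1\}$. To learn $h_\xi$, keep a node $B$ containing
$\xi$, initially the root, and predict $1$ exactly at $B$ and its
ancestors. A mistake reveals another node $B'$ containing $\xi$. If $B'$ is
a descendant of $B$, move to $B'$. This lowers the ordinal $\pi_B(\xi)$, so
it happens finitely often. Otherwise $\xi$ lies in the countable set
$B\cap B'$, and we switch to enumeration. Thus $H$ is consistent.

We show by induction on the construction of $\mathcal R$ that
$\{\xi:h_\xi\in G\}$ is countable for every $G\in\mathcal R$. Only the step
\eqref{eq:descent} needs attention. Suppose $C=\{\xi:h_\xi\in G\}$ is
uncountable. Choose a path $B_0,B_1,\ldots$ from the root with every
$C\cap B_n$ uncountable. The induction hypothesis forces $f(B_n)=1$, and
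then shows that $C\setminus B_n$ is countable. Some $\xi$ therefore lies in
every $B_n$. The ordinals $\pi_{B_n}(\xi)$ strictly decrease, a
contradiction. Hence $H\notin\mathcal R$.
\end{proof}

\paragraph{Thresholds and linear orders.}
\citet[Proposition~4.3]{lu2026} shows that thresholds on $\omega_1$ are
consistent. For any linear order $X$, put $h_u(x)=\ind\{x<u\}$ and
$H_X=\{h_u:u\in X\}$. An order is \emph{scattered} if it contains no copy
of $\mathbb Q$, and \emph{$\sigma$-scattered} if it is a countable union of
scattered suborders.

\begin{proposition}[Threshold classes]\label{prop:threshold}
The class $H_X$ is consistent if and only if $X$ is $\sigma$-scattered.
Consequently, under $\MM$ or $\RC$, every linear order that is not
$\sigma$-scattered has a suborder of size $\aleph_1$ that is not
$\sigma$-scattered.
\end{proposition}
\begin{proof}
Suppose the thresholds with parameters in $K\subseteq X$ have an infinite
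Littlestone tree. For each word $w$ made of the blocks $00$ and $11$,
choose a parameter $u_w\in K$ realizing the path $w01$. Then
$u_{w00v}<u_w<u_{w11v}$ for all such words $w,v$, so these parameters form
a copy of $\mathbb Q$. Thus $H_X\in\mathcal R$ when $X$ is
$\sigma$-scattered.

Conversely, fix a consistent learner and a well-ordering of the inputs.
Present all inputs in that order, retaining only mistakes in the history.
Each target causes finitely many mistakes, since the first $\omega$
mistakes would otherwise contradict consistency. Let $K_n$ be the set of
parameters causing exactly $n$. If $K_n$ contains a copy of $\mathbb Q$,
consider the first input on which the thresholds in that copy disagree.
They all receive the same prediction there. The mispredicted parameters
form a nonempty initial or final segment, which again contains a copy of
$\mathbb Q$. Repeating this step $n+1$ times gives a parameter in $K_n$
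with $n+1$ mistakes. So each $K_n$ is scattered.

For the last assertion, apply Theorem~\ref{thm:size} to $H_X$ and take the
suborder formed by the inputs and parameters of the restriction obtained.
\end{proof}

\citet{ishiu2009} proved this reflection of linear orders from
$\mathrm{PFA}^+$, and \citet{ramandi2018} described the unavoidable
suborders under that axiom. Theorem~\ref{thm:stationary} is a counterpart
for classes with no order structure, and Theorem~\ref{thm:tree} is what
makes Rado's Conjecture applicable. In the other direction,
\citet{cummings2024} construct, in $L$, minimal non-$\sigma$-scattered
orders of every uncountable successor cardinality. By
Proposition~\ref{prop:threshold}, these give a second proof that $L$ has no
basis of obstructions.

\paragraph{Independence in learning theory.}
\citet{bendavid2019} exhibited a problem whose learnability depends on the
size of the continuum, and \citet{bendavid2026} prove an independence
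result for proper learning from positive examples. Our result concerns
the form of a general characterization for binary prediction, and its
positive side has large-cardinal strength. Theorem~\ref{thm:size} determines
that strength for obstructions of size $\aleph_1$ on $\aleph_2$ inputs. We
have not determined the exact strength of the stationary-conflict
characterization for all classes.

\subsection{Implications for inductive reasoning}
A conflict chain can be read as a succession of theories, each rejected by
all later ones on the very observations it was meant to cover.
Theorem~\ref{thm:tree} says that the tree of such successions determines
whether reliable induction is possible. It supplements the preference over
finite evidence in \citet{lu2026} with an account of what prevents that
preference from existing.

Means--ends epistemology asks which inductive goals are attainable given
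one's background assumptions \citep{schulte1999}. Under Martin's Maximum,
whenever eventual freedom from error is unattainable, a stationary conflict
among $\aleph_1$ of the admitted laws explains why. In the constructible
universe, there are arbitrarily large problems that admit no reliable
method although each of their smaller parts admits one. Whether a set of
skeptical configurations can cover every case therefore depends on the
axioms of set theory.

\end{document}
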